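\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Problem}{\bf Problem}
\newtheorem{Definition}{\bf Definition}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Proposition}{\bf Proposition}
\newtheorem{Remark}{\bf Remark}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\intO}{\mathrm{int}(\Omega)}

\title{A Short Proof of Balance Control with the Instantaneous Capture
Input, and Its Limit at the Edge of the Support Polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Chen, Wensing and Zhang balance the planar variable-height inverted
pendulum by feedback on the instantaneous capture input (ICI), with two
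gains chosen by linear programs between a floor $\epsilon$ and a ceiling
$M$. Their main theorem asserts that, for small $\epsilon$, every state
whose ICI is strictly admissible is steered to any admissible rest position
without violating the constraints. This paper gives a short, self-contained
proof for all admissible targets strictly between the two edges of the
support polygon, extreme heights included, with an explicit $\epsilon$. The
proof rests on two facts: the optimal gains have a closed form in which
$\epsilon$ does not appear, and the center of mass is a weighted average of
its initial position and of past rest positions. For a target exactly above
an edge, we prove the theorem when $M\le1$ and show that it is false when
$M>1$. The theorem is thus established for every target and every ceiling
for which it is true.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{legged} robot that has been pushed must recover using a
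foot of finite size and a leg of finite strength. Guarantees of recovery are
usually sought on pendulum models, where these limits become bounds on the
input. Such guarantees are most useful when they are easy to check and their
range of validity is known.

For the linear inverted pendulum \cite{Kajita01}, the analysis is organized
around the capture point \cite{Pratt06,Koolen12}. The center of mass (CoM)
follows this point through a stable first-order equation, so it is enough to
steer the point \cite{Englsberger15}.

The variable-height inverted pendulum (VHIP) adds the leg stiffness as a
second input. Koolen et al.\ \cite{Koolen16} described its recoverable
states for a point foot, and Garc\'ia et al.\ \cite{Garcia19} treated a
movable center of pressure in three dimensions. Another line of work uses a
time-varying divergent component of motion (DCM)
\cite{Hopkins14,Caron20a,Caron20b}. Closest to the present paper, Liu et
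al.\ \cite{Liu21} introduced the instantaneous capture input (ICI) and a
feedback law whose gains solve two linear programming (LP) problems. Their
main result \cite[Thm.~5]{Liu21} states that this law solves the constrained
balance problem. Its proof, the only one we know, draws on a Lyapunov
theorem, a characterization of capture inputs, a monotonicity result for the
height, and an outer approximation of the capture basin. It then argues that
small gains are feasible at each state, but does not produce one gain floor
that works for all time.

We make three contributions. First, we prove the theorem for every
admissible target strictly between the edges of the support polygon, using
none of those four results. We solve the LP problems once and integrate the
closed loop directly. Second, the same argument gives an explicit gain floor
in terms of the initial state and the target. Third, we settle the remaining
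targets, which lie exactly above an edge. There the theorem holds if the
gain ceiling is at most one, and fails otherwise. In particular,
\cite[Thm.~5]{Liu21} is not correct as printed, and the case we exclude
cannot be restored by any proof.

\section{Problem Formulation}\label{sec:pf}

The model and the controller in this section are those of \cite{Liu21}. The
CoM position $\bc=[c_x,c_z]^T$ obeys
\begin{equation}\label{vhip}
\ddot c_x=\lambda(c_x-p),\qquad \ddot c_z=\lambda c_z-g,
\end{equation}
where $g>0$ is gravity, $p$ is the zero moment point (ZMP) and $\lambda$ is
the leg stiffness. The state $\bx=(\bc,\dot\bc)$ must stay in
$\X=\{c_z>0\}$, and the input $\bu=[p,\lambda]^T$ in
\[
\U=[p^-,p^+]\times[\lambda^-,\lambda^+],\quad
p^-<p^+,\quad 0<\lambda^-<\lambda^+.
\]
Let $\phi([a,b]^T)=[a,g/b]^T$. A constant input $\bu$ holds the CoM at rest
at $\phi(\bu)$, so the admissible targets form the closed rectangle
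$\Pp=\phi(\U)$. Fix $\bc^d\in\Pp$, and put $\bx^d=(\bc^d,\mathbf 0)$ and
$\bxi^d=\phi(\bc^d)\in\U$.

For $\bx\in\X$, let $\omega$ be the unique positive solution of
\begin{equation}\label{omega}
c_z\omega+\dot c_z=g/\omega .
\end{equation}
It is a smooth function of $\bx$. The ICI is
\[
\bxi=[\xi_p,\xi_\lambda]^T=[c_x+\dot c_x/\omega,\ \omega^2]^T,
\]
and $\Omega=\{\bx\in\X\mid\bxi\in\U\}$. We abbreviate
\begin{gather*}
[e_p,e_\lambda]^T=\bxi-\bxi^d,\qquad d^\pm=p^\pm-\xi_p,\\
\theta=\frac{c_z\omega^2}{c_z\omega^2+g}\in(0,1),\qquad
\alpha=\frac{1-\theta}{\omega}.
\end{gather*}
The feedback law with gains $k_1,k_2$ is
\begin{equation}\label{law}
\begin{gathered}
\lambda=\xi_\lambda+k_2e_\lambda,\qquad p=\xi_p+k_1e_p+\eta,\\
\eta=-k_2e_\lambda\alpha\dot c_x/\lambda .
\end{gathered}
\end{equation}
Given $\gamma\in(0,1)$, a ceiling $M>0$ and a floor $\epsilon>0$, the gains
are obtained at each state by solving first
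\begin{equation}\label{lp1}
\begin{split}
\max\ k_2\quad\text{s.t.}\quad&\epsilon\le k_2\le M,\quad
\lambda^-\le\lambda\le\lambda^+,\\
&\gamma d^-\le\eta\le\gamma d^+,
\end{split}
\end{equation}
and then, with this $k_2$,
\begin{equation}\label{lp2}
\max\ k_1\quad\text{s.t.}\quad\epsilon\le k_1\le M,\quad p^-\le p\le p^+.
\end{equation}
In \cite{Liu21} the bounds on $\eta$ are multiplied by $\lambda>0$. This
makes \eqref{lp1} linear and leaves its feasible set unchanged.

\begin{Definition}[Balancing]
The controller \eqref{law}--\eqref{lp2} \emph{balances} $\bx_0$ if the
closed loop has a unique solution on $[0,\infty)$ from $\bx_0$, along which
both LP problems are feasible, $\bx(t)\in\X$, $\bu(t)\in\U$, and
$\bx(t)\to\bx^d$.
\end{Definition}

\begin{Problem}[Balance Control]\label{prob}
Given $\bc^d\in\Pp$, $\gamma$ and $M$, decide whether each $\bx_0$ in the
interior $\intO$ is balanced for all sufficiently small $\epsilon>0$.
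\end{Problem}

The assertion of \cite[Thm.~5]{Liu21} is that the answer is always yes.
Section~\ref{sec:ici} records two formulas for the motion.
Section~\ref{sec:bc} treats $p^-<c_x^d<p^+$, and Section~\ref{sec:edge}
treats $c_x^d=p^\pm$. The only outside result we use is the basic theorem on
differential equations \cite[Ch.~2]{Teschl12}: a locally Lipschitz field on
an open set has a unique maximal solution from each point, and this solution
leaves every compact subset if its forward lifetime is finite.

\section{Instantaneous Capture Input Revisited}\label{sec:ici}

\subsection{The CoM as a weighted average}

The definitions of $\omega$ and $\bxi$ say precisely that
\begin{equation}\label{lag}
\dot\bc=\omega\,(\phi(\bxi)-\bc),\qquad\omega=\sqrt{\xi_\lambda}.
\end{equation}
Hence $\bx\mapsto(\bc,\bxi)$ is a homeomorphism of $\X$ onto
$\{c_z>0,\ \xi_\lambda>0\}$, and $\intO$ is the set where $\bxi$ is interior
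to $\U$. Integrating \eqref{lag} with $\tau(t)=\int_0^t\omega$ gives
\begin{equation}\label{avg}
\bc(t)=e^{-\tau(t)}\bc(0)
+\int_0^t\omega(s)e^{\tau(s)-\tau(t)}\phi(\bxi(s))\,ds .
\end{equation}
The weights in \eqref{avg} are positive and have total mass one. So the CoM
is an average of its initial position and of the past rest positions
$\phi(\bxi(s))$.

\subsection{The closed-loop errors}

Under \eqref{law}, for any gains with $\lambda>0$,
\begin{equation}\label{err}
\dot e_p=-k_1\frac{\lambda}{\omega}\,e_p,\qquad
\dot e_\lambda=-2k_2\theta\omega\,e_\lambda .
\end{equation}
This identity is due to \cite{Liu21}, where $\eta$ was designed to produce
it. We rederive it in Appendix~A.

\begin{Remark}
Equation \eqref{lag} has the familiar form of the CoM following the DCM
\cite{Englsberger15,Hopkins14,Garcia19}. Its use to bound the CoM height
appears in \cite[Sec.~III-D]{Caron20b} and in \cite[Prop.~3]{Liu21}. The
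integrated form \eqref{avg} is convenient because it gives the height
constraint, a bound on the horizontal motion, and convergence at once.
\end{Remark}

\section{ICI-based Balance Control}\label{sec:bc}

\subsection{Feedback gains in closed form}\label{sec:gains}

Each LP problem has one unknown, so it can be solved by comparing ratios.
This is a standard device, used for instance for scalar reference governors
\cite{Garone17}.

Let $\bx\in\intO$, so that $d^-<0<d^+$ and
$\lambda^-<\xi_\lambda<\lambda^+$. When $b^-<0<b^+$, the constraint
$b^-\le y\le b^+$ is the same as $y/b^\pm\le1$ for both signs. The bounds on
$\lambda$ therefore read $k_2e_\lambda/(\lambda^\pm-\xi_\lambda)\le1$. The
bounds on $\eta$ read $\eta/(\gamma d^\pm)\le1$, and after multiplication by
$\lambda/\xi_\lambda>0$ they become $k_2r^\pm\le1$, where
\begin{equation}\label{r}
r^\pm=-\frac{e_\lambda}{\xi_\lambda}
\Big(1+\frac{\alpha\dot c_x}{\gamma d^\pm}\Big).
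\end{equation}
Thus the feasible set of \eqref{lp1} is $[\epsilon,\kappa_2]$, with
\begin{equation}\label{k2}
\frac1{\kappa_2}=\max_\pm\Big\{\frac1M,\
\frac{e_\lambda}{\lambda^\pm-\xi_\lambda},\ r^\pm\Big\}.
\end{equation}
Now take $k_2=\kappa_2$. The bounds on $\eta$ give
\begin{equation}\label{room}
(d^\pm-\eta)/d^\pm\ge1-\gamma>0 .
\end{equation}
The ZMP constraint is $d^--\eta\le k_1e_p\le d^+-\eta$, so the feasible set
of \eqref{lp2} is $[\epsilon,\kappa_1]$, with
\begin{equation}\label{k1}
\frac1{\kappa_1}=\max_\pm\Big\{\frac1M,\ \frac{e_p}{d^\pm-\eta}\Big\}.
\end{equation}
No denominator vanishes on $\intO$, and maxima of locally Lipschitz
functions are locally Lipschitz. We have shown the following.

\begin{Proposition}[Optimal Gains]\label{prop}
Let $\bc^d\in\Pp$, and let $\pi$ be the law \eqref{law} with
$k_i=\kappa_i\in(0,M]$. Then $\pi:\intO\to\U$ is locally Lipschitz and does
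not depend on $\epsilon$. At a state in $\intO$, both LP problems are
feasible if and only if $\epsilon\le\min\{\kappa_1,\kappa_2\}$, and in that
case the controller equals $\pi$.
\end{Proposition}

So $\epsilon$ has no influence on the motion. There is a single trajectory
to study, that of $\pi$, and the question is whether $\kappa_1$ and
$\kappa_2$ stay away from zero along it.

\subsection{Convergence with constraint satisfaction}

Fix $\bx_0\in\intO$. Let $\Rr\subset\{c_z>0\}$ be the smallest closed
axis-parallel rectangle containing $\bc(0)$ and $\Pp$, and let $D$ be its
width. Let $\delta_p>0$ be the distance from $\xi_p(0)$ to $\{p^-,p^+\}$,
and $\delta_\lambda>0$ the distance from $\xi_\lambda(0)$ to
$\{\lambda^-,\lambda^+\}$. Put
$\delta=\min\{\delta_p,\ p^+-c_x^d,\ c_x^d-p^-\}$. The main result is the
following (proved in Appendix~B).

\begin{Theorem}[Balance Control]\label{main}
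Let $\gamma\in(0,1)$, $M>0$, $\bx_0\in\intO$, and $\bc^d\in\Pp$ with
$p^-<c_x^d<p^+$. Define $\epsilon_0>0$ by
\begin{multline}\label{eps}
\frac1{\epsilon_0}=\max\Big\{\frac1M,\
\frac{|e_\lambda(0)|}{\delta_\lambda},\
\frac{|e_p(0)|}{(1-\gamma)\delta_p},\\
\frac{|e_\lambda(0)|}{\lambda^-}\Big(1+\frac{D}{\gamma\delta}\Big)\Big\}.
\end{multline}
For every $\epsilon\in(0,\epsilon_0]$, the controller
\eqref{law}--\eqref{lp2} balances $\bx_0$. Moreover, $\bx(t)\in\intO$ and
$\bc(t)\in\Rr$ for all $t\ge0$.
\end{Theorem}

The reason is that \eqref{err} moves each component of $\bxi$ monotonically
toward its target, while \eqref{avg} keeps $\bc$ in $\Rr$. Every ratio in
\eqref{k2} and \eqref{k1} is then bounded above by the matching entry of
\eqref{eps}.

\subsection{Comparison to the original proof}

The complete proof of Theorem~\ref{main} consists of
\eqref{lag}--\eqref{avg}, Section~\ref{sec:gains}, and Appendices A and B.
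It shares the identity \eqref{err} with \cite{Liu21}. Formula \eqref{avg}
takes the place of Propositions 2 and 3 there, and integrating \eqref{err}
takes the place of the Lyapunov argument of Theorem 4. The capture basin and
its outer approximation (Theorem 3 there) are not needed, because the input
is admissible by construction. The closed form of the gains replaces the
feasibility argument. It also gives existence and uniqueness of the
trajectory and a floor valid for all time, two points that are left
unproved in \cite{Liu21}.

\section{Targets at the Edge of the Support Polygon}\label{sec:edge}

Nothing in this section is needed for Theorem~\ref{main}. If $c_x^d=p^+$,
the denominator $d^+$ in \eqref{r} tends to zero, and the numerator has to
keep pace with it. Whether it does depends on $M$ (see Appendix~C).

\begin{Theorem}[Edge Targets]\label{edge}
Let $\gamma\in(0,1)$ and $\bc^d\in\Pp$ with $c_x^d\in\{p^-,p^+\}$.
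\begin{itemize}
\item[(a)] If $0<M\le1$, every $\bx_0\in\intO$ is balanced for all
sufficiently small $\epsilon>0$.
\item[(b)] If $M>1$, every neighborhood of $\bx^d$ contains a nonempty open
set of states in $\intO$ from which, for every $\epsilon>0$, problem
\eqref{lp1} becomes infeasible in finite time. Removing the floor does not
help: under $\pi$, the height converges from these states to a value other
than $c_z^d$.
\end{itemize}
\end{Theorem}

By Theorems~\ref{main} and~\ref{edge}, the answer to Problem~\ref{prob} is
yes if and only if $p^-<c_x^d<p^+$ or $M\le1$. In case (b), the ICI
approaches the edge faster than the CoM slows down. The room left for $\eta$
then shrinks so quickly that the height correction is cut off before it is
complete.

\section{Numerical Example}

We evaluate our bounds with the parameters of \cite[Sec.~VI]{Liu21}, in SI
units: $g=9.8$, $[p^-,p^+]=[-0.1,0.14]$,
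$[\lambda^-,\lambda^+]=[12.25,19.6]$, $M=10$ and $\gamma=0.1$. No simulation
is involved. Take $\bc(0)=[0,0.6]^T$ and $\dot\bc(0)=[0.55,0]^T$. Then
$\bxi(0)\approx[0.1361,16.33]^T$, so $\bx_0\in\intO$.

For the target $[0,0.55]^T$, formula \eqref{eps} gives $\epsilon_0>0.013$.
This certifies the floor $10^{-3}$ used in \cite{Liu21}.

For the target $[0.14,0.55]^T\in\Pp$, the quantities of Appendix~C satisfy
$(M+1)d^+(0)<0.05$, $\rho(0)>51$ and $L/\mu<18$. Hence \eqref{bad} holds,
and no choice of $\epsilon$ balances this push.

\section{Conclusion}

For targets strictly between the edges of the support polygon, the ICI
balance theorem follows from a closed form for the gains and an averaging
formula for the CoM. For targets above an edge, it holds for all initial
states in $\intO$ exactly when $M\le1$. A user who wants larger gains should
keep the target away from the edges, and can then read a valid floor from
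\eqref{eps}.

\appendix

\subsection{Derivation of the dynamics \eqref{err}}

Differentiating \eqref{omega} along \eqref{vhip}, and using \eqref{omega}
once more, gives
\[
(c_z+g/\omega^2)\dot\omega=g-\dot c_z\omega-\lambda c_z
=c_z(\omega^2-\lambda).
\]
So $\dot\omega=\theta(\omega^2-\lambda)=-\theta k_2e_\lambda$. Multiplying
by $2\omega$ gives the second equation of \eqref{err}. Next, since
$c_x=\xi_p-\dot c_x/\omega$,
\[
\dot\xi_p=\frac\lambda\omega(\xi_p-p)
+\frac{\dot c_x}{\omega^2}(\omega^2-\lambda-\dot\omega).
\]
The last bracket equals $-(1-\theta)k_2e_\lambda$, so the last term is
$\lambda\eta/\omega$. As $\xi_p-p+\eta=-k_1e_p$, the first equation follows.

\subsection{Proof of Theorem \ref{main}}

Let $\bx(\cdot)$ be the solution under $\pi$, with maximal interval $[0,T)$
in $\intO$. Along it $\bu\in\U$, $0<\kappa_i\le M$, and
$\sqrt{\lambda^-}\le\omega\le\sqrt{\lambda^+}$.

\emph{Step 1: Confinement.} The rates $\kappa_1\lambda/\omega$ and
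$2\kappa_2\theta\omega$ in \eqref{err} are positive and bounded above. Hence
each component of $\bxi$ moves monotonically from its initial value toward
its target, and on bounded time intervals $\bxi$ stays in a compact subset
of the interior of $\U$. Since $\phi(\bxi)\in\Pp$, formula \eqref{avg} gives
$\bc\in\Rr$. If $T$ were finite, $\bx$ would thus remain in a compact subset
of $\intO$. Therefore $T=\infty$.

\emph{Step 2: The gains.} The ratio
$e_\lambda/(\lambda^\pm-\xi_\lambda)$ is positive only for the bound from
which $\xi_\lambda$ is moving away. For that bound the denominator has
modulus at least $\delta_\lambda$. By \eqref{room}, the same reasoning
applies to $\xi_p$. Thus
\begin{equation}\label{easy}
\frac{e_\lambda}{\lambda^\pm-\xi_\lambda}
\le\frac{|e_\lambda(0)|}{\delta_\lambda},\qquad
\frac{e_p}{d^\pm-\eta}\le\frac{|e_p(0)|}{(1-\gamma)\delta_p}.
\end{equation}
Also $|\alpha\dot c_x|=(1-\theta)|\xi_p-c_x|\le D$. Finally,
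$|d^\pm|\ge\delta>0$, because $\xi_p$ lies between $\xi_p(0)$ and $c_x^d$.
This is the only use of the hypothesis $p^-<c_x^d<p^+$. It gives
\[
r^\pm\le\frac{|e_\lambda(0)|}{\lambda^-}
\Big(1+\frac D{\gamma\delta}\Big).
\]
So $\kappa_1,\kappa_2\ge\epsilon_0$ for all time. By Proposition~\ref{prop},
for $\epsilon\le\epsilon_0$ both LP problems stay feasible and $\bx(\cdot)$
is the unique closed-loop solution.

\emph{Step 3: Convergence.} Since $c_z$ has a positive lower bound on $\Rr$,
so does $\theta$. Both rates in \eqref{err} are then bounded away from zero,
whence $\bxi\to\bxi^d$ and $\phi(\bxi)\to\bc^d$. In \eqref{avg}, the total
weight of $\bc(0)$ and of the times before any fixed $t_0$ is
$e^{\tau(t_0)-\tau(t)}$, which tends to zero. Hence $\bc\to\bc^d$, and
$\dot\bc\to\mathbf0$ by \eqref{lag}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{edge}}

Reflecting the horizontal axis if necessary, let $c_x^d=p^+$. Consider again
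the solution under $\pi$. Step 1, the bounds \eqref{easy} and the positive
lower bound on $\theta$ remain valid. Now $d^+=-e_p>0$. Put
\[
a=\kappa_1\lambda/\omega,\qquad q=(\xi_p-c_x)/d^+,\qquad
\rho=-e_\lambda q .
\]
From \eqref{lag} and \eqref{err}, $\dot q=a+(a-\omega)q$. Substituting
$\lambda=\omega^2+\kappa_2e_\lambda$ in $a-\omega$, we obtain
\begin{equation}\label{rho}
\dot\rho=(\kappa_1-1)\omega\rho
+\Big(\frac{\kappa_1e_\lambda}{\omega}-2\theta\omega\Big)\kappa_2\rho
-ae_\lambda .
\end{equation}
Directly from the definitions,
\begin{equation}\label{reta}
r^+=\frac{(1-\theta)\rho/\gamma-e_\lambda}{\xi_\lambda},\qquad
\eta=\frac{(1-\theta)\kappa_2\rho}{\lambda}\,d^+ .
\end{equation}

\emph{(a)} Let $C$ denote constants independent of time. Since
$|d^-|\ge\delta_p$, the ratio $r^-$ is bounded. By \eqref{easy} and
\eqref{reta},
\begin{equation}\label{kbound}
1/\kappa_1\le C,\qquad 1/\kappa_2\le C(1+|\rho|).
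\end{equation}
As $\kappa_1\le M\le1$, equation \eqref{rho} and then \eqref{kbound} give,
almost everywhere,
\[
\tfrac{d}{dt}|\rho|\le C\kappa_2|e_\lambda||\rho|+C|e_\lambda|
\le C\kappa_2|e_\lambda|(1+|\rho|).
\]
By \eqref{err}, $\kappa_2|e_\lambda|\le C|\dot e_\lambda|$. This is
integrable on $[0,\infty)$, because $e_\lambda$ is monotone and bounded. So
$\log(1+|\rho|)$ is bounded, and by \eqref{kbound} both gains have a
positive lower bound. Proposition~\ref{prop} and Step 3 complete the proof
of (a).

\emph{(b)} Let $h=\max\{c_z(0),g/\lambda^-\}$, so that $c_z\le h$ by Step 1.
Set
\begin{gather*}
B=\gamma\lambda^+\Big(1+\frac{h\lambda^+}{g}\Big),\qquad
N=\frac{M(\lambda^+-\lambda^-)}{\sqrt{\lambda^-}},\\
L=(N+2\sqrt{\lambda^+})B+N\lambda^+,\qquad \mu=(M-1)\sqrt{\lambda^-}>0 .
\end{gather*}
Consider the initial states in $\intO$ with
\begin{equation}\label{bad}
(M+1)d^+(0)<p^+-p^-,\qquad \rho(0)>L/\mu .
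\end{equation}
They form an open set, which meets every neighborhood of $\bx^d$. Indeed,
take $c_z(0)=c_z^d$, take $\xi_\lambda(0)\in(\lambda^-,\lambda^+)$ with
$e_\lambda(0)$ small and nonzero, take $\xi_p(0)-c_x(0)$ small and of the
opposite sign, and then let $d^+(0)\downarrow0$.

As long as $\rho>0$, we have $0<\eta\le\gamma d^+$ by \eqref{reta}. This has
two consequences. First, $\kappa_2\rho\le\gamma\lambda/(1-\theta)\le B$.
Second, the gain $k_1=M$ gives $p=p^+-(M+1)d^++\eta$, which lies in
$[p^-,p^+]$ because $d^+$ is decreasing. Hence $\kappa_1=M$, and \eqref{rho}
yields $\dot\rho\ge\mu\rho-L$. It follows that $\rho$ stays positive and
\[
\rho(t)\ge L/\mu+(\rho(0)-L/\mu)e^{\mu t}\quad\text{for all }t\ge0 .
\]
So $\kappa_2\le B/\rho$ tends to zero exponentially. For any $\epsilon>0$,
the controller follows this trajectory while it is defined, by
Proposition~\ref{prop}, and \eqref{lp1} is infeasible once
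$\kappa_2<\epsilon$.

Finally, $\int_0^\infty\kappa_2\,dt<\infty$ and $e_\lambda(0)\ne0$, so by
\eqref{err} the error $e_\lambda$ has a nonzero limit. By \eqref{avg}, the
height under $\pi$ converges to $g/\lim\xi_\lambda\ne c_z^d$.
\hfill$\blacksquare$

\end{document}
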